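# Mixtures of Experts Specialize Until the Expert Count Nearly Reaches the Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

How many experts can a sparse Mixture-of-Experts (MoE) layer contain and still learn clustered data? For top-1 routing with multilayer perceptron (MLP) experts, the known guarantee allows $O(\sigma_0^{-0.075})\le O(d^{0.025})$ experts, where $\sigma_0$ is the initialization scale and $d$ is the dimension. We prove that the same algorithm attains zero training error, vanishing test error and correct routing with up to $n/\mathrm{polylog}(d)$ experts, where $n$ is the sample size. All but a vanishing fraction of the experts specialize. We also prove a converse under strong feature noise: with $n$ or more experts and nearly uniform routing during training, almost every expert has constant error on every cluster. In this regime, the largest expert count that supports specialization is thus determined up to polylogarithmic factors.

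## Introduction

A sparse MoE layer sends each input to a few of its $M$ experts, so that $M$ can grow at little cost per input (Shazeer et al. 2017; Fedus, Zoph, and Shazeer 2022). Training guarantees for top-1 layers, however, concern small $M$. Chen et al. (2022) proved that $M=\Theta(K\log K\log\log d)$ convolutional experts learn a classification problem with $K$ clusters. Duy et al. (n.d.) treated MLP experts and allowed $M$ to reach $\Theta(\sigma_0^{-0.075})$, where $\sigma_0\ge d^{-1/3}$. They also conjectured that experts have constant error once $M$ exceeds some threshold.

Both analyses require every expert to start with one feature clearly ahead of the others. This cannot hold for large $M$, because some experts start almost tied. We show that tied experts are harmless. Normalized updates give all experts the same budget of movement, and the router favors those that spend it on a single feature. The obstruction that remains is the number $n/M$ of examples that an expert receives per step.

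There are three contributions. (i) We extend the learning guarantee to $M\le n/\mathrm{polylog}(d)$. (ii) We show that *every* expert specializes for $M\le\sigma_0^{-1}/\mathrm{polylog}(d)$, and that this exponent is optimal in our setting. (iii) We prove that specialization breaks down for $M\ge n$, which establishes a form of the conjecture of Duy et al.

## Related Work

**Mixture of Experts.** The architecture goes back to Jacobs et al. (1991). The noisy sparse gate and the top-1 rule used here derive from Shazeer et al. (2017) and Fedus, Zoph, and Shazeer (2022).

**Theory of MoE Models.** The closest works are Chen et al. (2022) and Duy et al. From the former we take the data, the algorithm, and two ideas: an expert follows its largest initial feature, and the router learns through the cluster centers. From the latter we take the architecture and the equal initialization across patches. Kawata et al. (2025) analyze staged training for clustered regression. Liao and Kyrillidis (2025) study population gradient flow with soft routing, and Candocia, Varma, and Davenport (2026) study population gradient EM with linear experts. These three works use $\Omega(K\log K)$ experts to cover the components. Our question concerns the other end of the range.

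**Normalized Gradient Methods.** Lemma 8 below is a variant of the tensor power comparison of Allen-Zhu and Li (2020). Normalizing a small-batch gradient is known to bias it (Hazan, Levy, and Shalev-Shwartz 2015; Li, Tang, and Zou 2026). Our negative result shows that this bias destroys specialization.

## Preliminaries

### Data distribution

Let $K\ge2$ and $P\ge3$. The *signal vectors* $v_1,\dots,v_K,c_1,\dots,c_K\in\mathbb R^d$ are orthonormal.

**Definition 1** (Chen et al. 2022). Draw independently a uniform pair $k\ne k'$ in $[K]$, uniform signs $y,\varepsilon$, and amplitudes $\alpha,\beta,\gamma$ from fixed laws $\mathcal D_\alpha,\mathcal D_\beta,\mathcal D_\gamma$ on $[C_1,C_2]\subset(0,\infty)$. The input $x=(x^{(1)},\dots,x^{(P)})$ lists the following patches in uniformly random order:

- the feature signal $y\alpha v_k$, the feature noise $\varepsilon\gamma v_{k'}$, and the cluster center $\beta c_k$;
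- $P-3$ independent *noise patches* with law $N(0,\sigma_p^2I_d/d)$, where $\sigma_p>0$ is a constant.

The label is $y$, and the example belongs to the cluster $\Omega_k$.

### Architecture for MoE with MLP Experts

The experts and gate scores are
$$f_m(x)=\sum_{j\in[J]}\sum_{p\in[P]}\langle w_{m,j,p},x^{(p)}\rangle^3,\qquad h_m(x)=\sum_{p\in[P]}\langle\theta_{m,p},x^{(p)}\rangle .$$
Let $\pi(x)$ be the softmax of $h(x)$. The layer outputs $F(x)=\pi_m(x)f_m(x)$, where $m$ maximizes $h_m(x)$.

### Training Algorithm

**Algorithm 1.** Take $n$ independent examples $(x_i,y_i)$. Set $\theta_{m,p}=0$. Draw independent $\tilde w_{m,j}\sim N(0,\sigma_0^2I_d)$ and set $w_{m,j,p}=\tilde w_{m,j}$ for all $p$. For $t=0,\dots,T-1$:

1. Send example $i$ to $m_i=\arg\max_m\{h_m(x_i)+U_{m,i}\}$, with fresh independent $U_{m,i}\sim\mathrm{Unif}[0,1]$.
2. Form $\mathcal L=\frac1n\sum_i\ell\big(y_i\pi_{m_i}(x_i)f_{m_i}(x_i)\big)$, where $\ell(z)=\log(1+e^{-z})$.
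3. Update $W_m\leftarrow W_m-\eta\nabla_{W_m}\mathcal L/\|\nabla_{W_m}\mathcal L\|_F$ for each $m$, and $\Theta\leftarrow\Theta-\eta_r\nabla_\Theta\mathcal L$.

Here $\eta,\eta_r>0$, and an expert with zero gradient does not move. The earlier smoothing bound for the routing probabilities loses a factor $M^2$. Near uniform routing this loss can be removed.

**Lemma 1.** *If $M\|h(x)\|_\infty\le\zeta\le1$, then step 1 sends $x$ to each expert with probability $(1+O(\zeta))/M$.*

## Main Results

All limits are as $d\to\infty$, and the model and training parameters may depend on $d$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $C_1,C_2,\sigma_p$. Put
$$\lambda=\log(dnMT),\quad L=JKP\lambda,\quad s=\eta T\min\{1,n/M\},\quad R=s/\sigma_0 .$$
Under uniform routing, $s$ is the order of the distance travelled by an expert. We have not optimized powers of $L$. Throughout, we assume
$$J-6\log(MK)\to\infty. \tag{1}$$
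For $M\ge K$, the width $J=\Theta(\log M\log\log d)$ of the earlier theorems satisfies (1).

### Learning Guarantees with Nearly as Many Experts as Examples

**Theorem 1.** *Suppose that $M/K-\log K\to\infty$ and*
$$\max\Big\{\frac1R,\ \frac\eta{\sigma_0},\ R\sqrt{\frac Mn},\ \frac R{\sqrt d},\ \frac{s^3}M,\ \frac{\eta_rTs^3}M\Big\}\le\kappa:=L^{-40}. \tag{2}$$
*With probability $1-o(1)$, there are disjoint nonempty sets $\mathcal M_1,\dots,\mathcal M_K\subseteq[M]$ such that the output of Algorithm 1 has the following properties.*

- *The training error is zero and the test error is at most $1/d$.*
- *Every $m\in\mathcal M_k$ satisfies $\mathbb P(yf_m(x)\le0\mid\Omega_k)\le1/d$.*
- *An example from $\Omega_k$ is routed into $\mathcal M_k$ with probability at least $1-1/d$.*
- *At most $L^{25}M/R=o(M)$ experts lie outside $\bigcup_k\mathcal M_k$. In particular, the sets partition $[M]$ if $M<R/L^{25}$.*

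In the parameter regime of Duy et al., this gives the following ranges.

**Corollary 1.** *Let $K,P\le\mathrm{polylog}(d)$, $\Omega(d)\le n\le\mathrm{poly}(d)$, $J=\Theta(\log M\log\log d)$ and $\sigma_0\in[d^{-1/3},d^{-0.01}]$. Let $\Lambda$ be a sufficiently large power of $\log d$, and let $1/\mathrm{poly}(d)\le\eta\le\sigma_0/\Lambda$. If $M/K-\log K\to\infty$, the conclusions of Theorem 1 hold for some $T\le\eta^{-1}$ in each of these ranges:*

| Experts that specialize | $\eta_r=\Theta(M^2)\eta$ | $\eta_r=\Theta(M)\eta$ |
|---|---|---|
| All but $o(M)$ | $M\le\min\{n,\sigma_0^{-4}\}/\Lambda$ | $M\le n/\Lambda$ |
| All | $M\le\sigma_0^{-4/5}/\Lambda$ | $M\le\sigma_0^{-1}/\Lambda$ |

The main theorem of Duy et al. corresponds to the lower left entry, with exponent $0.075$ in place of $4/5$. For $n=d$ and $\sigma_0=d^{-1/3}$, their choice of $\eta_r$ now gives learning with $d/\mathrm{polylog}(d)$ experts, compared with $d^{0.025}$.

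The exceptional experts in the first row are unavoidable.

**Proposition 1.** *Under the hypotheses of Theorem 1, suppose that $\mathbb P(\gamma\ge2\alpha)>0$ and $M\ge L^{25}R$. With probability $1-o(1)$, some expert has error $\Omega(1/K)$ on every cluster.*

Since $T\le\eta^{-1}$ forces $R\le\sigma_0^{-1}$, the lower right entry is optimal under (2), up to polylogarithmic factors.

### Specialization Fails with More Experts than Examples

**Theorem 2.** *Fix an integer $r\ge1$. Let $K\ge3$, $P\ge4$, $\mathcal D_\alpha=\mathcal D_\gamma$ and $p_*:=\mathbb P(\gamma\ge150\sqrt r\,\alpha)>0$. Suppose that $M\ge n$, $R\ge L^{40}$ and*
$$\max\Big\{\frac1{\sqrt n},\ \frac1{\sqrt d},\ \sqrt{\frac\eta{\sigma_0}},\ \frac{s^3}M,\ \frac{\eta_rTs^3}M\Big\}\le\chi:=R^{-10}. \tag{3}$$
*With probability $1-o(1)$, all but at most $(L^{25}/R)^rM$ experts satisfy*
$$\mathbb P(yf_m(x)\le0\mid\Omega_k)\ge p_*/25\qquad\text{for every }k\in[K].$$

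To compare the theorems, take $K,P,J,n,\sigma_0$ as in Corollary 1. Let $R$ be a large power of $\log d$ and let $\eta_r=\eta=\sigma_0R^{-20}$. Then almost every expert specializes when $M\le n/R^4$. For the data in Theorem 2, almost none does when $n\le M\le\mathrm{poly}(d)$. If instead $R=d^{0.01}$, $n\le M\le d^b$ and $r>100b$, then Theorem 2 has no exceptions, and the inequality conjectured by Duy et al. holds for every expert and every cluster.

The mechanism is simple. A large batch always contains the expert's leading feature, which absorbs almost the whole normalized step. A batch of one example often misses that feature, and the step then goes to another.

## Conclusion and Discussion

Ties at initialization spoil individual experts beyond about $\sigma_0^{-1}$ experts, but the router avoids them. Specialization persists until the load $n/M$ becomes polylogarithmic, and it can fail once the load is at most one.

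**Future Work.** The last terms in (2) and (3) keep the perturbed routing nearly uniform during training. This term is also small, of order $M^{-7}$, at the stopping time $\lfloor\eta^{-1}M^{-2}\rfloor$ used by Duy et al. We do not analyze faster routers, which could concentrate the load on fewer experts. Theorem 2 bounds the errors of the experts, as the conjectured inequality does. It does not bound the error of the full layer, whose router could in principle exploit the feature noise.

## References

Allen-Zhu, Z.; and Li, Y. 2020. Towards understanding ensemble, knowledge distillation and self-distillation in deep learning. arXiv:2012.09816.

Candocia, A.; Varma, A.; and Davenport, M. 2026. Provably learning mixtures of linear experts. arXiv:2611.05184.

Chen, Z.; Deng, Y.; Wu, Y.; Gu, Q.; and Li, Y. 2022. Towards understanding the mixture-of-experts layer in deep learning. *NeurIPS* 35.

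Davidson, K. R.; and Szarek, S. J. 2001. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.

Duy, D. H.; Au Yeung, T. S.; Yang, J.; Cheung, K. C.; and See, S. n.d. On the impact of expert count in mixture of experts.

Fedus, W.; Zoph, B.; and Shazeer, N. 2022. Switch transformers. *JMLR* 23(120).

Freedman, D. A. 1975. On tail probabilities for martingales. *Annals of Probability* 3(1).

Hazan, E.; Levy, K. Y.; and Shalev-Shwartz, S. 2015. Beyond convexity: Stochastic quasi-convex optimization. *NeurIPS* 28.

Jacobs, R. A.; Jordan, M. I.; Nowlan, S. J.; and Hinton, G. E. 1991. Adaptive mixtures of local experts. *Neural Computation* 3(1).

Kawata, R.; Matsutani, K.; Kinoshita, Y.; Nishikawa, N.; and Suzuki, T. 2025. Mixture of experts provably detect and learn the latent cluster structure in gradient-based learning. *ICML*.

Li, J.; Tang, X.; and Zou, D. 2026. The implicit bias of steepest descent with mini-batch stochastic gradient. arXiv:2602.11557.

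Liao, F.; and Kyrillidis, A. 2025. Guided by the experts: Provable feature learning dynamic of soft-routed mixture-of-experts. arXiv:2510.07205.

McDiarmid, C. 1989. On the method of bounded differences. *Surveys in Combinatorics*.

Shazeer, N.; et al. 2017. Outrageously large neural networks: The sparsely-gated mixture-of-experts layer. arXiv:1701.06538.

## Proof of Main Results

### Notations

We omit the index $m$ when one expert is under discussion. Unmarked norms are Euclidean or Frobenius. Since $L\ge\log d$, any positive power of $L$ eventually exceeds any constant.

For $\iota=(p,u)$, with $u$ a signal vector, let $\psi_{j,\iota}=\langle w_{j,p},u\rangle$. Let $z_\iota(x)=0$ if $x^{(p)}$ is a noise patch, and $z_\iota(x)=\langle x^{(p)},u\rangle$ otherwise. Put
$$a_{j,p,k}=\langle w_{j,p},v_k\rangle,\qquad A_{p,k}=\sum_ja_{j,p,k}^3,\qquad g=L^{22}/R.$$
The array $a^2$ is the entrywise square of $a$. We identify it with the weight array whose $(j,p)$ block is $\sum_ka_{j,p,k}^2v_k$.

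Let $B=B_{m,t}$ be the set of examples sent to $m$ at time $t$. Define
$$\zeta_t=M\max_i\|h^{(t)}(x_i)\|_\infty,\qquad \omega_i=2M\pi_{m_i}(x_i)\,\big|\ell'\big(y_i\pi_{m_i}(x_i)f_{m_i}(x_i)\big)\big|.$$
The expert moves by $\eta G/\|G\|$, where
$$G_{j,p}=\sum_{i\in B}\omega_iy_i\langle w_{j,p},x_i^{(p)}\rangle^2x_i^{(p)}. \tag{4}$$
The router moves by
$$\theta_{m,p}^{(t+1)}-\theta_{m,p}^{(t)}=\frac{\eta_r}{2Mn}\sum_i\omega_iy_if_{m_i}(x_i)\big(\mathbb 1\{m_i=m\}-\pi_m(x_i)\big)x_i^{(p)}. \tag{5}$$
Suppose that patches have norm $O(1)$, that $\zeta_{t'}\le1$ for $t'<t$, and that $|f_m(x_i)|\le H$ for all $m,i$ up to time $t$. Then
$$\zeta_t\lesssim\frac{\eta_rPH}n\Big(\max_m\sum_{t'<t}|B_{m,t'}|+\frac{tn}M\Big),\qquad |\omega_i-1|\lesssim\frac{\zeta_t+H}M\quad\text{if }\zeta_t\le1. \tag{6}$$
The first bound follows by summing (5). The second uses $\big|2|\ell'(z)|-1\big|\le|z|$. We also use the elementary inequality
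$$\Big\|\frac G{\|G\|}-\frac{G'}{\|G'\|}\Big\|\le\frac{2\|G-G'\|}{\|G'\|}. \tag{7}$$

### Initialization properties

Let $\Phi$ be the family of bounded statistics $yz_\iota^3$ and $yz_\iota^3z_{\iota'}$. Put
$$\mu=\frac{\mathbb E\alpha^3}{KP},\qquad \mu'=\frac{\mathbb E\alpha^3\,\mathbb E\beta}{KP(P-1)}.$$
Averaging over $y$ and $\varepsilon$ gives
$$\mathbb E[yz_{p,v_k}^3]=\mu,\qquad\mathbb E[yz_{p,c_k}^3]=0,\qquad\mathbb E[yz_{p',v_k}^3z_{p,u}]=\mu'\,\mathbb 1\{u=c_k,\ p\ne p'\}. \tag{8}$$

**Lemma 2.** *Under the hypotheses of either theorem, the following hold with probability $1-o(1)$.*

*(a) $\|\tilde w_{m,j}\|\lesssim\sigma_0\sqrt d$, and $|\langle\tilde w_{m,j},u\rangle|\lesssim\sigma_0\sqrt\lambda$ for every signal vector or training noise patch $u$.*

*(b) Every training noise patch has norm $\Theta(1)$, and has inner product $O(\sqrt{\lambda/d})$ with every signal vector and every other training noise patch. Any $b$ of these patches form a matrix of operator norm $O(1+\sqrt{b\lambda/d})$.*

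*(c) $\max_j\langle\tilde w_{m,j},v_k\rangle\ge\sigma_0$ for all $m,k$.*

*(d) The training average of every $\varphi\in\Phi$ is $\mathbb E\varphi+O(\sqrt{\lambda/n})$.*

*Proof.* We have $L=o(d)$. Gaussian and chi-square tails, Lemma 9(a), and a union bound over $e^{O(\lambda)}$ events give (a), (d) and the first sentence of (b). For the second sentence, apply Lemma 9(c) with deviation $C\sqrt{b\lambda}$ to each of the at most $(nP)^b$ subsets. Part (c) fails with probability at most $MK(0.842)^J\le MKe^{-J/6}=o(1)$. □

We work on this event. Call an example *typical* if its noise patches obey the above bounds on norms and on inner products with the signal vectors and the $\tilde w_{m,j}$. All training examples are typical. A fresh example is typical with probability at least $1-1/d$, conditionally on everything except the values of its noise patches.

### Exploration Stage

In this subsection and the next two we assume (2), so $s=\eta T$. Exploration lasts for the whole run. Put
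$$s_t=\sigma_0+\eta t\le2s,\qquad\kappa_t=\kappa s_t/s,\qquad e_t=L^9\eta\kappa_t,\qquad X_t=\max_{j,p,k}a^{(t)}_{j,p,k}.$$
By (2), both $\sqrt{M/n}$ and $d^{-1/2}$ are at most $\kappa/R\le\kappa_t$.

**Lemma 3.** *With probability $1-o(1)$, for all experts and times, $\zeta_t\lesssim L^2\kappa_t$, $X_t\ge s_t/L^2$, $|B|\lesssim n/M$, and*
$$\frac Mn\sum_{i\in B}\omega_i\varphi(x_i,y_i)=\mathbb E\varphi+O(L^2\kappa_t)\qquad(\varphi\in\Phi), \tag{9}$$
$$\Big\|W^{(t+1)}-W^{(t)}-\delta_t\,(a^{(t)})^2\Big\|\le e_t,\qquad\text{where }\delta_t=\eta/\|(a^{(t)})^2\|. \tag{10}$$

*Proof.* Assume the claims before time $t$.

*Routing.* Since $\|W^{(t)}-W^{(0)}\|\le\eta t$, every $\langle w_{j,p},x_i^{(p)}\rangle$ is $O(\sqrt\lambda s_t)$. Thus (6) applies with $PH\lesssim L^2s_t^3$. Using (2) and $t/T\le s_t/s$, we get $\zeta_t+|\omega_i-1|\lesssim L^2\kappa_t$.

Given the past, examples enter $B$ independently, with the probabilities in Lemma 1. By Lemma 9(a), the sums over $B$ of $1$ and of each $\varphi$ are within $O(\sqrt{\lambda n/M})$ of their conditional means. The failure probability is $e^{-C\lambda}$ with $C$ as large as we wish, which permits a union bound over $m,t,\varphi$. Together with Lemma 2(d), this gives $|B|\lesssim n/M$ and (9).

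*Size of $X_t$.* Summing (10) along the initially largest entry gives $X_t\ge\sigma_0-2L^9\kappa\eta t$. If $\eta t\le L^2\sigma_0/4$, this is at least $\sigma_0/2\ge s_t/L^2$.

Otherwise, let $N=JKP$. Since $\|a^2\|_1\ge\|a^2\|$, each earlier step $t'$ raised the sum of the $N$ entries by at least $\eta-\sqrt Ne_{t'}\ge\eta/2$. Hence
$$X_t\ge\frac{\eta t}{2N}-O(\sigma_0\sqrt\lambda)\ge\frac{\eta t}{4N}\ge\frac{s_t}{L^2}.$$

*The step.* For any coefficients $|b_i|\le1$, Lemma 2(b) gives
$$\Big\|\frac Mn\sum_{i\in B:\ x_i^{(p)}\text{ is noise}}b_ix_i^{(p)}\Big\|\lesssim\sqrt{\frac Mn}+\sqrt{\frac\lambda d}\lesssim\sqrt\lambda\,\kappa_t. \tag{11}$$
The other patches contribute $\psi_{j,\iota}^2\frac Mn\sum_{i\in B}\omega_iy_iz_\iota(x_i)^3$ to coordinate $(j,\iota)$ of $\frac MnG$. By (8), (9) and (11),
$$\Big\|\frac MnG-\mu a^2\Big\|\lesssim L^3\kappa_ts_t^2 .$$
Also $\|\mu a^2\|\ge\mu X_t^2\gtrsim s_t^2/L^5$. By (7), the error in the step is $O(\eta L^8\kappa_t)\le e_t$. □

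For $I\subseteq[J]\times[K]$, let $u_I$ be the unit vector proportional to the indicator of $\{(j,p,k):(j,k)\in I\}$.

**Lemma 4.** *On the event of Lemma 3, the following hold for every expert and every $t\le T$.*

*(a) Two entries of $a$ that initially differ by at most $\sigma_0/(L^{21}R)$ differ by at most $L^{-20}s$ at time $t$.*

*(b) Suppose that $\langle\tilde w_j,v_k\rangle\ge X_0-\sigma_0/(L^{21}R)$ for $(j,k)\in I$, and that $\langle\tilde w_j,v_k\rangle\le X_0-g\sigma_0$ for $(j,k)\notin I$. Then $\|a^{(t)}-\eta t\,u_I\|\le L^{-7}s$.*

*Proof.* We have $\delta_t\|a^{(t)}\|_\infty\le\eta/X_t\le L^2\eta/s_t\le L^2\kappa$ and $X_t\le2s$. Comparing sums with integrals gives
$$\sum_te_t\le2L^9\kappa s,\quad\sum_t\frac{e_t}{X_t}\le L^{11}\kappa,\quad\sum_t\frac{e_t}{s_t^2}\le\frac{L^{10}\kappa}s,\quad\sum_t(\delta_tX_t)^2\le2L^4\kappa. \tag{12}$$

(a) Let $\Delta_t$ be the absolute difference of the two entries. By (10),
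$$\Delta_{t+1}\le(1+2\delta_tX_t)\Delta_t+2e_t,\qquad X_{t+1}\ge X_t(1+\delta_tX_t)(1-e_t/X_t).$$
Therefore $\Delta_{t+1}/X_{t+1}^2\le(1-e_t/X_t)^{-2}(\Delta_t+2e_t)/X_t^2$. Iterating and using (12),
$$\Delta_t\le8s^2\big(\Delta_0/\sigma_0^2+2L^{14}\kappa/s\big)\le L^{-20}s .$$

(b) Apply Lemma 8 to $X_t$ and an entry outside $I$, with $D=2L^{20}/s$. The initial condition holds because $DX_0^2\le g\sigma_0$. Since $1/X_t+D\le5L^{20}/s_t$, (12) gives
$$3\sum_te_t(1/X_t+D)^2\le75L^{10}/s\le D/4.$$
So the entry stays below $L^{-20}s$. It stays above $-L^{-20}s$, because it decreases by at most $e_t$ per step.

Once $\eta t\ge L^{-10}s$, we have $X_t\ge L^{-12}s$, so the maximum is attained in $I$. By (a), $a^{(t)}/X_t$ is then entrywise within $L^{-8}$ of the indicator defining $u_I$. Hence $a^2/\|a^2\|=u_I+O(L^{-7.5})$. Now sum (10). The earlier steps, the initial value and the errors $e_t$ contribute $O(L^{-10}s)$. □

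### Router Learning

The router's scores stay too small to affect training, but they determine the unperturbed choice of expert. For an example in $\Omega_k$ with its center at position $p_3$, define
$$S_m=\frac1{T(P-1)}\sum_{t<T}\sum_{p\ne p_3}A^{(t)}_{m,p,k}.$$

**Lemma 5.** *For every typical example, every expert and every $t\le T$,*
$$f_m^{(t)}(x)=\sum_{p,k}A^{(t)}_{m,p,k}\,z_{p,v_k}(x)^3+O(\kappa s^3). \tag{13}$$
*Any $m$ that maximizes $h_m^{(T)}(x)$ satisfies $S_m\ge\max_{m'}S_{m'}-O(L^5\kappa s^3)$.*

*Proof.* By (10) and (12), $W^{(t)}-W^{(0)}$ is the sum of two arrays. One has norm at most $s$ and blocks in $\mathrm{span}\{v_k\}$. The other has norm at most $2L^9\kappa s$. So the inner product of any $w_{j,p}^{(t)}$ with a center or a typical noise patch is
$$O\big(\sigma_0\sqrt\lambda+s\sqrt{K\lambda/d}+L^9\kappa s\big)=O(L^9\kappa s).$$
Cubing and summing proves (13). Since $\sum_{p,k}|A_{p,k}|\le\|a\|^3\lesssim s^3$, we also have $|f_m(x)|\lesssim s^3$.

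In (5), we have $M\pi_m(x_i)=1+O(\zeta_t)$. The term containing $\pi_m$ is therefore independent of $m$, up to an error $O(\eta_rM^{-2}L^2\kappa s^3)$. In the term containing $\mathbb 1\{m_i=m\}$, substitute (13) and apply (8), (9) and (11). Summing over $t$ gives vectors $\bar\theta_p$, independent of $m$, such that
$$\theta^{(T)}_{m,p}=\bar\theta_p+\frac{\eta_r}{2M^2}\sum_{t<T}\Big[\mu'\sum_k\sum_{p'\ne p}A^{(t)}_{m,p',k}\,c_k+O(L^3\kappa s^3)\Big].$$
The error is in Euclidean norm. The two feature patches of $x$ are orthogonal to every $c_k$, and its noise patches have inner product $O(\sqrt{\lambda/d})$ with each $c_k$. Hence
$$h_m^{(T)}(x)=\bar h(x)+\frac{\eta_rT}{2M^2}\big[\beta\mu'(P-1)S_m+O(L^4\kappa s^3)\big],$$
with $\bar h$ independent of $m$. Finally, $\beta\mu'(P-1)\gtrsim1/L$. □

Define
$$\mathcal M_k=\big\{m:\ \|a_m^{(T)}-s\,u_{\{(j,k)\}}\|\le s/L\ \text{ for some }j\big\}.$$
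These sets are disjoint. Call an expert *$k$-regular* if some $\langle\tilde w_j,v_k\rangle$ exceeds all the other $JK-1$ initial values by at least $g\sigma_0$. By Lemma 4(b), every $k$-regular expert belongs to $\mathcal M_k$. The next lemma makes no assumption on the initialization of the selected expert.

**Lemma 6.** *If a $k$-regular expert exists, then every typical example in $\Omega_k$ is routed into $\mathcal M_k$ at time $T$.*

*Proof.* Let $\rho=s/\sqrt P$, and let $a_p\in\mathbb R^{J\times K}$ be the slice of $a$ at position $p$. The slices of an expert start equal. By Lemma 4(a), they remain within $L^{-19}\rho$ of each other. The smallest slice has norm at most $\|a^{(t)}\|/\sqrt P\le(\eta t+\|a^{(0)}\|)/\sqrt P$. So every expert satisfies
$$\|a_p^{(t)}\|\le\rho\big(t/T+O(L^{-19})\big),\qquad A^{(t)}_{p,k}\le\rho^3\big((t/T)^3+O(L^{-19})\big). \tag{14}$$
By Lemma 4(b), a $k$-regular expert has $A^{(t)}_{p,k}\ge\rho^3((t/T)^3-L^{-6})$. Lemma 5 now shows that the selected expert has a position $p$ with
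$$\frac1T\sum_{t<T}\Big[(t/T)^3-A^{(t)}_{p,k}/\rho^3\Big]\lesssim L^{-6}.$$
Each summand is at least $-O(L^{-19})$, and $T\ge\kappa^{-2}$. Thus some $t\ge(1-L^{-3})T$ has summand $O(L^{-3})$. At this time, $A_{p,k}^{(t)}\ge(1-O(L^{-3}))\rho^3$.

Since $A_{p,k}\le\|a_p\|^2\max_j(a_{j,p,k})_+$, (14) yields a $j$ with $a^{(t)}_{j,p,k}\ge(1-O(L^{-3}))\rho$. The rest of this slice then has norm $O(L^{-3/2}\rho)$. All slices are close to this one, and the remaining steps have total length at most $L^{-3}s$. Therefore $\|a^{(T)}-s\,u_{\{(j,k)\}}\|\lesssim L^{-3/2}s$, which is less than $s/L$. □

### Generalization Results

**Proof of Theorem 1.** Two independent $N(0,\sigma_0^2)$ variables are within $g\sigma_0$ of each other with probability at most $g$. So an expert is regular for no cluster with probability at most $(JK)^2g\le L^{24}/R\le L^{-16}$. Markov's inequality gives the last assertion of the theorem, with probability at least $1-1/L$.

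By symmetry and independence, the probability that some cluster has no regular expert is at most $K\exp(-(1-L^{-16})M/K)=o(1)$. Hence all $\mathcal M_k$ are nonempty and Lemma 6 applies.

If $m\in\mathcal M_k$, then $A^{(T)}_{p,k}=(1+o(1))\rho^3$ and $A^{(T)}_{p,k'}=o(\rho^3)$ for all $p$ and $k'\ne k$. By (13), every typical example in $\Omega_k$ satisfies $yf_m(x)=(\alpha^3+o(1))\rho^3>0$. So every typical example is routed into the correct set and is classified correctly. This covers all training examples and a $1-1/d$ fraction of each cluster. □

**Proof of Corollary 1.** For $T\le\eta^{-1}$ and $M\le n$, we have $L\le L_0$, where $L_0$ is a fixed power of $\log d$. Let $Q=L_0^{41}$ and $\Lambda\ge Q^6$. Choose $T$ so that $R\in[Q,2Q]$ for the first row, and $R\in[QM,2QM]$ for the second.

In both cases $s\le2Q/\Lambda$, so $T\le\eta^{-1}$. The last term of (2) is $\Theta(Ms^4)$ in the first column and $\Theta(s^4)$ in the second. It is $O(Q^4/\Lambda)$ in all four cases. The term $R\sqrt{M/n}$ is $O(Q/\sqrt\Lambda)$, where in the second row we use $\sigma_0^{-1}\le d^{1/3}=O(n^{1/3})$. The other terms are immediate. □

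**Proof of Proposition 1.** Consider the standard Gaussians $\langle\tilde w_j,v_k\rangle/\sigma_0$ of one expert, omitting $(j,k)=(1,2)$. Their maximum has $k=1$ with probability at least $1/K$. Except with probability $L^{-16}+L^{-1}=o(1/K)$, they are pairwise $g$-separated and have absolute value at most $2\sqrt{\log L}$.

Given these events, the omitted variable exceeds their maximum by an amount in $[0,1/(L^{21}R)]$ with probability $\gtrsim1/(L^{23}R)$. So Lemma 4(b) applies with some $I=\{(j,1),(1,2)\}$ with probability $\gtrsim1/(L^{24}R)$. Since $M\ge L^{25}R$, such an expert exists with probability $1-o(1)$.

This expert has $A_{p,k}^{(T)}=(s/\sqrt{2P})^3(\mathbb 1\{k\le2\}+o(1))$. By (13), it misclassifies every typical example with $k'\le2$, $\varepsilon=-y$ and $\gamma\ge2\alpha$. These examples have probability $\Omega(1/K)$ in every cluster. □

### Exploration with More Experts than Examples

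We now assume the hypotheses of Theorem 2, so $s=\eta Tn/M$. A *cell* is a pair $\tau=(p,k)$, and $a_\tau=(a_{j,p,k})_{j\in[J]}$. Example $i$ has a cell $\tau_i$ for its feature signal and a cell $\tau_i'$ for its feature noise. Let $n_\tau=\#\{i:\tau_i=\tau\}$.

**Lemma 7.** *With probability $1-o(1)$, the following holds for every expert. Its inner products with the centers remain $O(\sigma_0\sqrt\lambda)$. There are numbers $\delta_{\tau,t}\ge0$ such that the nondecreasing sequences*
$$\hat a_\tau^{(t)}=a_\tau^{(0)}+\sum_{t'<t}\delta_{\tau,t'}\big(a_\tau^{(t')}\big)^2$$
*satisfy $\|\hat a_\tau^{(t)}-a_\tau^{(t)}\|_\infty\le R^{-6}\sigma_0$. Moreover, at each time $t$,*
$$\delta_{\tau,t}\|a_\tau^2\|\le\frac{\eta n_\tau}M,\qquad\delta_{\tau,t}\ge\frac\eta{eM}\sum_{i:\tau_i=\tau}\frac{\alpha_i^3}{\big(\alpha_i^6\|a_\tau\|_4^4+\gamma_i^6\|a_{\tau_i'}\|_4^4+O(L^2\sigma_0^4)\big)^{1/2}}. \tag{15}$$

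*Proof.* **Step 1: routing stays nearly uniform.** Stop the process at the first time that $\zeta_t>1$. Note that $nT/M=s/\eta\ge\lambda$. By Lemmas 1 and 9(a), with probability $1-o(1)$, the following hold up to the stopping time:

- every batch has size $O(\lambda)$;
- $\sum_t|B_{m,t}|\lesssim nT/M$ for every $m$;
- every example visits every expert $O(T/M+\lambda)$ times.

Each expert therefore travels $O(s)$, and $|f_m(x_i)|\lesssim JPs^3$. By (6) and (3), $\zeta_t+|\omega_i-1|\lesssim L^2\chi$. In particular, the process is never stopped.

**Step 2: inner products with noise barely change.** Each block $G_{j,p}$ is a combination of the signal vectors and at most $|B|$ noise patches. After scaling to unit length, these $O(L)$ vectors have Gram matrix within $O(L^{3/2}\chi)$ of the identity in operator norm.

Let $\xi$ be a noise patch of example $i$. If $i\notin B$, it follows from Lemma 2(b) that $|\langle G_{j,p},\xi\rangle|\lesssim L\chi\|G_{j,p}\|$. Adding the steps with $i\in B$ gives
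$$|\langle w_{j,p}^{(t)}-\tilde w_j,\xi\rangle|\lesssim L\chi s+\eta(T/M+\lambda)\lesssim L\chi s .$$

**Step 3: an idealized step.** Let $\nu_i=\sum_j\sum_\xi\langle\tilde w_j,\xi\rangle^4\|\xi\|^2$, where $\xi$ runs over the noise patches of $x_i$. Then $\nu_i\lesssim L^2\sigma_0^4$. Each example has a noise patch $\xi$ because $P\ge4$, and $\max_j|\langle\tilde w_j,\xi\rangle|<\sigma_0\|\xi\|$ has probability at most $e^{-J/3}$. Since $nMe^{-J/3}=o(1)$ by (1), we may assume $\nu_i\gtrsim\sigma_0^4$ for all experts and examples. Define
$$\Sigma_\iota=\sum_{i\in B}y_iz_\iota(x_i)^3,\quad\Gamma_{j,\iota}=\psi_{j,\iota}^2\Sigma_\iota,\quad Z=\Big(\|\Gamma\|^2+\sum_{i\in B}\nu_i\Big)^{1/2},\quad Y(B,\psi)=\frac\Gamma Z,$$
with $Y(\emptyset,\psi)=0$. For $B\neq\emptyset$ we have $Z\gtrsim\sigma_0^2$.

Obtain $G'$ from (4) by setting $\omega_i=1$ and replacing the inner products with noise patches by their initial values. Steps 1 and 2 give $\|G-G'\|\lesssim L^3\chi s^2$. By the Gram estimate, $\|G'\|=(1+O(L^2\chi))Z$, and the signal coordinates of $G'$ equal $\Gamma+O(L^2\chi Z)$. By (7),
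$$\psi^{(t+1)}-\psi^{(t)}=\eta Y(B,\psi^{(t)})+O(\eta L^3\chi R^2)\,\mathbb 1\{B\ne\emptyset\}. \tag{16}$$

**Step 4: averaging.** Let $V(\psi)$ be the mean of $Y(B,\psi)$ when examples enter $B$ independently with probability $1/M$. By Lemma 1, the actual conditional law of $B$ is within total variation $O(\zeta_tn/M)$ of this law.

Each coordinate of $Y$ is bounded by $1$ and has conditional variance $O(n/M)$. Apply Lemma 9(a) to the stopped process. It shows that replacing $Y$ by $V$ in any partial sum of (16) costs, in each coordinate,
$$O\big(L^2\chi s+\sqrt{\lambda\eta s}+\lambda\eta\big)=O(L^2\chi s).$$

Next condition on the initialization and on all the data except the signs $(y_i,\varepsilon_i)$. This fixes the $\nu_i$. Let $\bar V(\psi)$ be the average of $V(\psi)$ over the signs. Changing one pair of signs changes each coordinate of $V(\psi)$ by at most $2/M$. By Lemma 9(b), a coordinate of $V(\psi)-\bar V(\psi)$ exceeds $L\sqrt n/M\le L\chi n/M$ in absolute value with probability at most $2e^{-L^2/2}$.

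The iterates lie in a cube $\|\psi\|_\infty\le Cs$, which has an $(s/d)$-net of size $e^{O(L)}$. By (7), moving $\psi$ to the net changes $Y$ by $O(|B|LR^2/d)$, and $\mathbb E|B|=n/M$. A union bound therefore gives $\|V-\bar V\|_\infty\lesssim L\chi R^2n/M$ on the whole cube, for all experts. Combining the estimates,
$$\Big\|\psi^{(t)}-\psi^{(0)}-\eta\sum_{t'<t}\bar V(\psi^{(t')})\Big\|_\infty=O(L^3\chi R^2s)\le R^{-6}\sigma_0 .$$

**Step 5: the drift.** Flipping all the signs negates $\Sigma_{p,c_k}$ and preserves $\Sigma_{p,v_k}$ and $Z$. So $\bar V$ vanishes on the center coordinates.

On the cell $\tau=(p,k)$, we have $\eta\bar V=\delta_{\tau,t}a_\tau^2$ with $\delta_{\tau,t}=\eta\,\mathbb E[\Sigma_{p,v_k}/Z]$. The expectation is over $B$ and the signs, with $\psi=\psi^{(t)}$ held fixed, and
$$\Sigma_{p,v_k}=\sum_{i\in B:\tau_i=\tau}\alpha_i^3+\sum_{i\in B:\tau_i'=\tau}y_i\varepsilon_i\gamma_i^3 .$$
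Flipping the $\varepsilon_i$ in the second sum negates that sum and changes no other $\Sigma_\iota$. The ratio $\Sigma_{p,v_k}/Z$ is an odd increasing function of $\Sigma_{p,v_k}$. So, for each $B$, its average over the signs is nonnegative, and is zero when the first sum is empty.

The first sum is nonempty with probability at most $n_\tau/M$, and $\|a_\tau^2\|\,|\Sigma_{p,v_k}|\le Z$. This gives the upper bound in (15). For the lower bound, keep only the batches $B=\{i\}$ with $\tau_i=\tau$. Each has probability $M^{-1}(1-1/M)^{n-1}\ge1/(eM)$, because $M\ge n$. □

**Proof of Theorem 2.** Call an expert *$r$-separated* if, for each $k$, at most $r$ of the values $\langle\tilde w_j,v_k\rangle$, $j\in[J]$, lie within $g\sigma_0$ of their maximum. This fails with probability at most $KJ^{r+1}g^r\le(L^{24}/R)^r$. By Markov's inequality, with probability at least $1-1/L$, at most $(L^{25}/R)^rM$ experts fail. Fix an $r$-separated expert and put $X_{\tau,t}=\max_j\hat a^{(t)}_{j,\tau}\ge\sigma_0$.

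**At most $r$ entries of a cell become large.** By (15), $\delta_{\tau,t}\|a_\tau\|_\infty^2\le s/T$. Since $\|a_\tau\|_\infty\ge\sigma_0/2$, we get $\delta_{\tau,t}\|a_\tau\|_\infty\le2R/T$. Thus, entrywise,
$$\hat a_\tau^{(t+1)}=\hat a_\tau^{(t)}+\delta_{\tau,t}\big(\hat a_\tau^{(t)}\big)^2+O(R^{-6}s/T).$$
Apply Lemma 8 to $X_{\tau,t}$ and an entry that starts at least $g\sigma_0$ below it, with $D=2L^{20}/s\le1/\sigma_0$. The two sums in that lemma are $O(R^2/T)$ and $O(R^{-4}/s)$. As $T\ge s/\eta\ge R^{21}$, its hypotheses hold. So all but $r$ entries of $\hat a_\tau$ stay below $L^{-20}s$. Every entry stays above $-O(\sigma_0\sqrt\lambda)$.

**Many cells grow.** Let $b=(K-2)(P-1)\ge KP/4$ and $q=P+\lfloor b/2\rfloor$. At time $t$, call the $q$ cells with the largest $X_{\tau,t}$ *strong*, breaking ties arbitrarily. Let $Q_t$ be the $q$-th largest value.

For a strong cell $\tau$, at least $(K-1)(P-1)-(q-1)\ge KP/8$ cells $\tau'$ are not strong and differ from $\tau$ in both coordinates. We have $\mathbb P(\alpha\ge\gamma)\ge1/2$. So, by Lemma 9(a), with probability $1-o(1)$, every pair of cells differing in both coordinates occurs as $(\tau_i,\tau_i')$ with $\alpha_i\ge\gamma_i$ at least $(1-o(1))n/(2K^2P^2)$ times. Likewise, $n_\tau=(1+o(1))n/(KP)$. For a strong $\tau$, (15) now gives
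$$X_{\tau,t+1}-X_{\tau,t}\ge\frac{(1-o(1))\,s}{16eKPT}\cdot\frac{X_{\tau,t}^2}{\big(\|a_\tau\|_4^4+\max_{\tau'\text{ not strong}}\|a_{\tau'}\|_4^4+O(L^2\sigma_0^4)\big)^{1/2}}. \tag{17}$$
A common lower bound on these increments also bounds $Q_{t+1}-Q_t$, since all $q$ strong cells start the step at or above $Q_t$.

Every entry in the denominator of (17) is $O(\sqrt\lambda X_{\tau,t})$. So the last fraction is $\gtrsim1/L$, and $Q_t\gtrsim s/L^2$ for $t\ge T/2$. From that time on, each fourth power in the denominator is at most $(r+o(1))X_{\tau,t}^4$, because at most $r$ entries of a cell are large. Also $L^2\sigma_0^4=o(X_{\tau,t}^4)$. Summing (17) over the second half of the run gives
$$Q_T\ge\frac{(1-o(1))\,s}{32e\sqrt{2r}\,KP}\ge\frac s{125\sqrt r\,KP}.$$
In the other direction, summing the first bound in (15) gives $\|a_\tau^{(T)}\|\le(1+o(1))s/(KP)$ for every cell.

**The error.** Fix $k$ and draw a fresh example from $\Omega_k$, with cells $\tau,\tau'$. At time $T$, at least $q-P\ge KP/12$ strong cells have a cluster index different from $k$. So, with probability at least $p_*/24$, the cell $\tau'$ is strong, $\varepsilon=-y$, and $\gamma\ge150\sqrt r\,\alpha$.

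Since $\|w_{j,p}^{(T)}\|\lesssim\sigma_0\sqrt d$, the center and the fresh noise patches contribute $O(L^{3/2}\sigma_0^3)$ to $f_m(x)$, except with probability $1/d$. On both events,
$$yf_m(x)=\alpha^3A^{(T)}_\tau-\gamma^3A^{(T)}_{\tau'}+O(L^{3/2}\sigma_0^3)\le\alpha^3\Big(\frac s{KP}\Big)^3\Big(1-\Big(\frac{150}{125}\Big)^3+o(1)\Big)<0 .$$
The error on $\Omega_k$ is therefore at least $p_*/24-1/d\ge p_*/25$. □

## Auxiliary Lemmas

**Proof of Lemma 1.** Let $H=\|h(x)\|_\infty$. Given that expert $m$ draws the perturbation $u$, it beats each competitor independently, with probability between $(u-2H)_+$ and $u+2H$. Integrating the $(M-1)$-th powers over $u\in[0,1]$ places its selection probability between $(1-2H)^M/M$ and $(1+2H)^M/M$. □

The next lemma plays the role of Lemma C.19 of Allen-Zhu and Li (2020). It tracks a difference of reciprocals, so the step size need not shrink with the initial gap.

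**Lemma 8.** *Let $D,X_t>0$, $\delta_t\ge0$, $0\le e_t\le X_t/2$ and $\delta_t|z_t|\le1$. Suppose that, for $t<T$,*
$$X_{t+1}\ge X_t+\delta_tX_t^2-e_t,\qquad z_{t+1}\le z_t+\delta_tz_t^2+e_t .$$
*If $z_0\le X_0-DX_0^2$, $\sum_t(\delta_tX_t)^2\le1/4$ and $3\sum_te_t(1/X_t+D)^2\le D/4$, then $z_t\le2/D$ for all $t\le T$.*

*Proof.* Set $D_0=D$ and $D_{t+1}=D_t-D(\delta_tX_t)^2-3e_t(1/X_t+D)^2$. Then $D/2\le D_t\le D$. It suffices to show that $z_t\le u_t:=(1/X_t+D_t)^{-1}$. This holds at $t=0$, since $u_0\ge X_0-DX_0^2$.

Assume it at time $t$, and drop that subscript from $X,z,u,\delta$. Put $\bar u=u+\delta u^2$ and $\bar X=X+\delta X^2$. Since $(u-z)(1+\delta(u+z))\ge0$, we have $z_{t+1}\le\bar u+e_t$. Using $X-u=D_tXu$,
$$\frac1{\bar u}-\frac1{\bar X}=D_t\Big(1-\frac{\delta^2Xu}{(1+\delta X)(1+\delta u)}\Big)\ge D_t-D\delta^2X^2 .$$
Also $1/(\bar u+e_t)\ge1/\bar u-e_t/u^2$ and $1/X_{t+1}\le1/\bar X+2e_t/X^2$. Hence $1/(\bar u+e_t)\ge1/X_{t+1}+D_{t+1}$, which gives $z_{t+1}\le u_{t+1}$. □

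We use the following standard inequalities.

**Lemma 9.** *Let $u>0$.*

*(a) (Freedman 1975.) If a martingale $(N_t)$ starts at $0$, has increments bounded by $1$ in absolute value, and has total conditional variance at most $v$, then $\mathbb P(\max_t|N_t|\ge u)\le2\exp\big(-u^2/(2v+2u)\big)$.*

*(b) (McDiarmid 1989.) If changing one of $n$ independent variables changes a function $\phi$ by at most $c$, then $\mathbb P(|\phi-\mathbb E\phi|\ge u)\le2\exp\big(-2u^2/(nc^2)\big)$.*

*(c) (Davidson and Szarek 2001.) A $d\times b$ matrix of independent standard Gaussians has operator norm greater than $\sqrt d+\sqrt b+u$ with probability at most $e^{-u^2/2}$.*
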